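\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\bH}{\mathbf{H}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\vs}{\mathbf{s}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vz}{\mathbf{z}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vn}{\mathbf{n}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\bm{\alpha}}\newcommand{\vc}{\bm{\gamma}}
\newcommand{\setO}{\mathcal{O}}\newcommand{\setU}{\mathcal{U}}\newcommand{\setV}{\mathcal{V}}
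\newcommand{\CN}{\mathcal{CN}}\newcommand{\Ex}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Herm}{\mathrm{H}}\newcommand{\sF}{\mathsf{F}}\newcommand{\mm}{\mathrm{mm}}
\newcommand{\mmse}{\operatorname{mmse}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}\newcommand{\bmax}{\beta^{\max}}

\begin{document}

\title{Entrywise State Evolution and a Log-Star Iteration Law for Mismatched Data Detection in Gaussian Massive MU-MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations a mismatched message passing detector needs to recover the symbols of all $n$ users of a massive multi-user (MU) multiple-input multiple-output (MIMO) system. We assume i.i.d.\ Gaussian channels, uniform quadrature amplitude modulation (QAM), and a fixed ratio of users to antennas. For regular denoisers with non-degenerate mean slope, we strengthen the mismatched state evolution theorem of Jeon, Maleki, and Studer to a coupling that is accurate to $n^{-1/2+o(1)}$ for all users at once, over $(\log n)^{1/4}$ iterations. This gives a Poisson law for the number of symbol errors when errors are rare. We then consider denoisers that are flat around the constellation points, such as the max-log approximation for 16-QAM, with a small floor on their variance parameter. Below the exact recovery threshold of the denoiser and for noise variance at most $1.01/\log n$, we prove that $\log^* n+O(1)$ iterations attain the block success probability of maximum likelihood detection up to $o(1)$. Here, $\log^*$ is the iterated logarithm. If the noise variance is also at least $n^{-O(1)}$, then every detector that accesses the channel through at most $n/\log^{13}n$ matrix--vector products needs $\log^* n-O(1)$ rounds, and message passing with the exact prior is optimal to within two iterations.
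\end{abstract}

\section{Introduction}

A massive MU-MIMO receiver with $m$ antennas that serves $n$ users observes $\vy=\bH\vs_0+\vw$. Here, $\bH\in\mathbb{C}^{m\times n}$ is the channel matrix, $\vs_0\in\setO^n$ contains the transmitted QAM symbols, and $\vw$ is Gaussian noise with variance $N_0$ per entry. The probability that all $n$ symbols are detected correctly is largest for the maximum likelihood (ML) detector
\begin{align*}
(\text{ML})\quad \hat\vs^{\mathrm{ML}}=\operatorname*{arg\,min}_{\vs\in\setO^n}\|\vy-\bH\vs\|,
\end{align*}
whose search space grows exponentially with $n$.

The large-MIMO approximate message passing (LAMA) algorithm~\cite{JGMS} is an inexpensive alternative that uses two matrix--vector products per iteration. Jeon, Maleki, and Studer~\cite{JMS} introduced a mismatched version, M-LAMA, in which the posterior mean is replaced by a function that is easier to implement. Their analysis rests on a state evolution (SE) theorem \cite[Thm.~1]{JMS}, obtained from~\cite{BM}, which describes averages over the users as $n\to\infty$ with the noise variance and the iteration count held fixed. Such a theorem cannot distinguish an error-free block from one with $\sqrt n$ errors. Hence, it does not say whether M-LAMA ever recovers $\vs_0$, or how long this takes. A finite-dimensional analysis and the law of the error count are both posed as open problems in~\cite{JMS}.

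\subsection{Contributions}
We prove a version of the mismatched SE theorem that resolves individual symbol errors, and we use it to determine the number of iterations needed for exact recovery. All results assume i.i.d.\ Gaussian channels, uniform symbols, and a fixed system ratio $\beta=n/m$.
\begin{itemize}
\item For regular denoisers with non-degenerate mean slope, we couple M-LAMA to $n$ independent scalar Gaussian channels, with error $n^{-1/2+o(1)}$ in every entry, for up to $(\log n)^{1/4}$ iterations (Theorem~\ref{thm:SE}). The noise variance may vanish. The error count is asymptotically Poisson whenever its predicted mean is at most $n^{1/2-\delta}$ for a fixed $\delta>0$ (Corollary~\ref{cor:poisson}).
\item For the hypercube prior with fixed tuning, we show that exact recovery takes $\log\log n/\log(1/\kappa)+O(1)$ iterations when the system ratio and the noise are below explicit thresholds. Here, $\kappa=\beta(1-1/M)$ for $M^2$-QAM (Corollary~\ref{cor:box}).
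\item We identify a class of \emph{sharp} denoisers, which contains the exact posterior mean and both 16-QAM Gray-coding approximations of~\cite{JMS}. Suppose that $\beta$ is below the exact recovery threshold of the denoiser, that $N_0\le1.01/\log n$, and that the variance parameter is floored at $1/\log n$. Then $\log^*n+O(1)$ iterations attain the ML success probability up to $o(1)$ (Theorem~\ref{thm:logstar}). At larger noise variances, ML detection itself fails.
\item We prove a matching converse in this regime for $N_0>0$. It applies to every detector that accesses $\bH$ through $q$ adaptive matrix--vector products, where $q\log(n/N_0)\le n/\log^{11}n$. Such a detector can save at most two rounds over LAMA (Theorem~\ref{thm:converse}).
\end{itemize}

\subsection{Related Work}
Finite-dimensional SE for averages over the entries is due to Rush and Venkataramanan~\cite{RV}. Li and Wei~\cite{LW} and Reeves~\cite{Ree} compare message passing iterates with Gaussian vectors in the $\ell_2$-norm. Our proof starts from a decomposition of the type used in these two papers, which builds on Gaussian conditioning~\cite{Bol,BM}. An $\ell_2$-error of order one can still change a decision, so we must also show that the error is spread over the entries. The closest entrywise result is by Bao, Han, and Xu~\cite{BHX}. For twice continuously differentiable denoisers, they obtain a leave-one-out representation with an error of the same order as ours, and Gaussian approximations for individual entries. Theorem~\ref{thm:SE} couples all $n$ entries jointly to independent Gaussians, which gives access to events of probability $1/n$. It also covers the non-smooth clipping and max-log functions of~\cite{JMS}.

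Hu and Lu~\cite{HL} proved a Poisson law for the errors of the box-relaxation detector with binary symbols, with total variation error $n^{-1/5+o(1)}$. For square real-valued systems with binary symbols, Papailiopoulos~\cite{Pap} recently showed that rounded linear minimum mean-square error (MMSE) equalization followed by bit flipping recovers $\vs_0$ at every signal-to-noise ratio (SNR) of at least $2\log n$. This is the ML threshold to first order, and the method uses $O(n^3)$ operations. Theorem~\ref{thm:logstar} and its real-valued form (Section~\ref{sec:real}) use $O(n^2\log^*n)$ operations, match ML throughout the critical window, and include overloaded systems and higher-order constellations.

Iteration counts of order $\log^*n$ appear in the work of Hajek, Wu, and Xu~\cite{HWX} on community recovery. The mechanism there is the same as here: each iteration exponentiates the effective SNR. Celentano, Montanari, and Wu~\cite{CMW} showed that Bayesian message passing is optimal among first-order methods with entrywise updates and a fixed number of iterations. Information-theoretic lower bounds for adaptive matrix--vector products were developed for eigenvector computation in~\cite{SER}. Our converse allows vanishing noise, a growing number of rounds, and nearly linearly many arbitrary products.

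\subsection{Notation}
Vectors and matrices are boldface. We write $\bH^\Herm$ for the adjoint, $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\cdot\rangle$ for the average of the entries of a vector. The orthogonal projections onto a subspace $\setV$ and its complement are $\bP_\setV$ and $\bP_\setV^\perp$. The standard Gaussian tail function is $Q$. Logarithms are natural, and $\log^*n$ is the number of times that $\log$ must be applied to $n$ to reach a value of at most one. The constants $c,C>0$ do not depend on $n$, $N_0$, or the iteration, and may change from line to line. We take $n$ sufficiently large, and w.h.p.\ means with probability $1-o(1)$.

\section{Entrywise Mismatched State Evolution}

We first recall the algorithm and its SE recursion. We then state the entrywise decoupling property and its consequence for the error count.

\subsection{The M-LAMA Algorithm}
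\begin{asm}\label{asm:model}
The ratio $\beta=n/m$ and the even integer $M\geq2$ are fixed. The constellation is $\setO=\setO^{\mathrm R}+\mathrm{i}\setO^{\mathrm R}$ with $\setO^{\mathrm R}=\{\pm1,\pm3,\ldots,\pm(M-1)\}$. The entries of $\bH$ are i.i.d.\ $\CN(0,1/m)$, the vector $\vs_0$ is uniform on $\setO^n$, and $\vw\sim\CN(\mathbf 0,N_0\bI)$, all independently. The noise variance $N_0\ge0$ may depend on $n$.
\end{asm}

A denoiser is a real function $f(x,v)$ of an observation $x$ and a variance estimate $v\ge0$. Any tuning rule is absorbed into $f$, which may depend on $n$. With $f'$ denoting the derivative in $x$, we set
\begin{align*}
\sF(z,v)=f(\re z,v)+\mathrm{i}f(\im z,v),\qquad
\sF'(z,v)=\tfrac12\big(f'(\re z,v)+f'(\im z,v)\big).
\end{align*}
Starting from $\vs^1=\mathbf 0$ and $\vr^1=\vy$, M-LAMA~\cite{JMS} computes
\begin{align*}
\vz^t&=\vs^t+\bH^\Herm\vr^t, & \tilde\sigma_t^2&=\|\vr^t\|^2/m,\\
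\vs^{t+1}&=\sF(\vz^t,\tilde\sigma_t^2), & b_t&=\beta\langle\sF'(\vz^t,\tilde\sigma_t^2)\rangle,\\
\vr^{t+1}&=\vy-\bH\vs^{t+1}+b_t\vr^t.
\end{align*}
The decision after $t$ iterations is $\hat\vs^t=\lfloor\vz^t\rceil$, where $\lfloor\cdot\rceil$ maps each entry to the nearest point of $\setO$.

Let $S$ be uniform on $\setO$, let $Z\sim\CN(0,1)$ be independent of $S$, and put $E_s=\Ex|S|^2$. The SE recursion is
\begin{align}\label{eq:SE}
\sigma_1^2=N_0+\beta E_s,\qquad \sigma_{t+1}^2=N_0+\beta\Psi(\sigma_t^2),\qquad
\Psi(\sigma^2)=\Ex|\sF(S+\sigma Z,\sigma^2)-S|^2.
\end{align}
We call $\bar b_t=\beta\,\Ex\,\sF'(S+\sigma_tZ,\sigma_t^2)$ the \emph{mean slope}.

\subsection{Decoupling of All Users}
The following regularity condition allows $f'$ to have jumps.

\begin{asm}\label{asm:f}
There is a constant $A\ge1$ for which the following holds with $L=(\log n)^A$ and all $v,v'\ge0$. The function $f(\cdot,v)$ is an indefinite integral of $f'(\cdot,v)$. The quantities $|f(0,v)|$ and $\sup_x|f'(x,v)|$ and the total variation of $f'(\cdot,v)$ are at most $L$. Finally, $|f(x,v)-f(x,v')|\le L(1+|x|)|v-v'|$ for all $x$.
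\end{asm}

Our first result, proved in Appendix~\ref{app:SE}, is the entrywise form of \cite[Thm.~1]{JMS}.

\begin{thm}\label{thm:SE}
Let Assumptions~\ref{asm:model} and~\ref{asm:f} hold, and let $T\le(\log n)^{1/4}$. Suppose that $\sigma_t^2\le L$ for $t\le T$ and $|\bar b_t|\ge1/L$ for $t<T$. Then, on an extended probability space, there are vectors $\vn^1,\ldots,\vn^T$, each distributed as $\CN(\mathbf 0,\bI)$ and independent of $\vs_0$, such that
\begin{align*}
\max_{t\le T}\|\vz^t-\vs_0-\sigma_t\vn^t\|_\infty\le\frac{(\log n)^{CT^3}}{\sqrt n}=n^{-1/2+o(1)}
\end{align*}
with probability at least $1-1/n$. The constant $C$ depends only on $\beta$, $M$, and $A$.
\end{thm}

These hypotheses are stronger than the Lipschitz condition of~\cite{JMS}, but they concern only scalar quantities. For bounded $N_0$, they hold for the Gaussian prior, where $f(x,v)=E_sx/(E_s+v)$, and for the clipping function of Section~\ref{sec:box}. In both cases $\sigma_t$ is bounded and $\bar b_t\ge c$.

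\subsection{The Number of Symbol Errors}
The symbol error rate of the scalar channel $S+\sigma Z$ is
\begin{align*}
p(\sigma^2)=1-\Big(1-2(1-1/M)\,Q\big(\sqrt2/\sigma\big)\Big)^2,
\end{align*}
and no decision rule for this channel does better. The next corollary is proved in Appendix~\ref{app:cors}.

\begin{cor}\label{cor:poisson}
Under the hypotheses of Theorem~\ref{thm:SE}, let $t\le T$ and $\lambda_t=np(\sigma_t^2)$. The total variation distance between the law of the number of symbol errors in $\hat\vs^t$ and the Poisson law with mean $\lambda_t$ is at most $(1+\lambda_t)n^{-1/2+o(1)}$.
\end{cor}

\section{Exact Recovery with Mismatched Priors}

We now count the iterations that M-LAMA needs to recover $\vs_0$. The answer depends on the shape of the denoiser near the constellation points.

\subsection{Uniform Hypercube Prior}\label{sec:box}
The suboptimally tuned hypercube detector of~\cite{JMS} uses the function $f$ that clips $x$ to $[-(M-1),M-1]$. Its SE converges geometrically, which leads to the following result; see Appendix~\ref{app:cors} for the proof.

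\begin{cor}\label{cor:box}
Let Assumption~\ref{asm:model} hold and let $f$ be the clipping function. Suppose that $\kappa=\beta(1-1/M)<1$ and $N_0\le(1-\delta)(1-\kappa)/\log n$ for a fixed $\delta\in(0,1)$. Put $t_n=\log\log n/\log(1/\kappa)$. There is a constant $C$ such that $\Prob(\hat\vs^t=\vs_0)\to0$ if $t\le t_n-C$, and $\Prob(\hat\vs^t=\vs_0)\to1$ if $t_n+C\le t\le(\log n)^{1/4}$.
\end{cor}

\subsection{Exact Prior and Gray-Coding Approximations}
Let $f^\mm(x,\tau)$ be a possibly mismatched posterior mean with variance parameter $\tau>0$, which does not depend on $n$. We set $\tau$ to the estimated variance, as \cite{JMS} does for the Gray-coding approximations, but we add a floor:
\begin{align}\label{eq:floor}
f(x,v)=f^\mm\big(x,\max\{v,1/\log n\}\big).
\end{align}

\begin{defi}\label{def:sharp}
The function $f^\mm$ is \emph{sharp} if it has the following properties.
\begin{enumerate}
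\item[(a)] It is nondecreasing in $x$, satisfies $|f^\mm|\le M$, and $f^\mm(1,\tau)-f^\mm(-1,\tau)$ is bounded away from zero on every bounded range of $\tau$.
\item[(b)] For all $a\in\setO^{\mathrm R}$, $|x|\le4/5$, and $\tau>0$, we have
$|f^\mm(a+x,\tau)-a|+|(f^\mm)'(a+x,\tau)|\le Ce^{-3/(4\tau)}$.
\item[(c)] The denoiser \eqref{eq:floor} satisfies Assumption~\ref{asm:f}.
\end{enumerate}
Its \emph{exact recovery threshold} is $\bmax=\inf_{\sigma>0}\sigma^2/\Psi^\mm(\sigma^2)$, where $\Psi^\mm$ is the function $\Psi$ in \eqref{eq:SE} computed with $f^\mm$ in place of $f$.
\end{defi}

For the exact prior, this threshold was introduced in~\cite{JGMS}, where it is evaluated to about $2.09$ for QPSK and $1.36$ for 16-QAM. With $e_a=\exp(-(x-a)^2/\tau)$, the exact posterior mean is $\sum_aae_a/\sum_ae_a$, where $a$ ranges over $\setO^{\mathrm R}$. The two approximations of~\cite{JMS} for 16-QAM have the form
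\begin{align*}
f^\mm(x,\tau)=\big(2-\tanh(\Lambda_0/2)\big)\tanh(\Lambda_1/2),
\end{align*}
with log-likelihood ratios
\begin{align*}
(\text{Gray})\quad&\Lambda_0=\log\frac{e_{-1}+e_1}{e_{-3}+e_3}, &&\Lambda_1=\log\frac{e_1+e_3}{e_{-1}+e_{-3}},\\
(\text{max-log})\quad&\Lambda_0=\frac{4(2-|x|)}{\tau}, &&\Lambda_1=\frac{2(4x+|x-2|-|x+2|)}{\tau}.
\end{align*}
The following lemma is proved in Appendix~\ref{app:sharp}.

\begin{lem}\label{lem:sharp}
The exact posterior mean for $M^2$-QAM and the Gray and max-log approximations for 16-QAM are sharp. Every sharp function has $\bmax>0$. The exact posterior mean has $\bmax>(1-1/M)^{-1}$.
\end{lem}

\subsection{The Log-Star Law}
For a sharp function, $\Psi^\mm(\sigma^2)$ is exponentially small in $1/\sigma^2$. The decoupled SNR therefore grows like a tower of exponentials. We measure its progress by the deterministic index
\begin{align}\label{eq:Tstar}
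T_\star=\min\{t:\sigma_t^2\le v_\star\},\qquad v_\star=\frac{1}{4\log\log n}.
\end{align}
Two iterations after $T_\star$, multi-user interference no longer affects any decision. The proof is in Appendix~\ref{app:logstar}.

\begin{thm}\label{thm:logstar}
Let Assumption~\ref{asm:model} hold, and run M-LAMA with \eqref{eq:floor} for a sharp function $f^\mm$. Suppose that $\beta<\bmax$ and $0\le N_0\le1.01/\log n$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $T_\star=\log^*n+O(1)$.
\item[(ii)] W.h.p., $\hat\vs^t=\lfloor\vs_0+\bH^\Herm\vw\rceil$ for all $t\ge T_\star+2$ simultaneously.
\item[(iii)] For $t\ge T_\star+2$, the law of the number of symbol errors is within $o(1)$ in total variation of the Poisson law with mean $np(N_0)$, and
\begin{align*}
\Prob(\hat\vs^t=\vs_0)=\Prob(\hat\vs^{\mathrm{ML}}=\vs_0)+o(1)=e^{-np(N_0)}+o(1).
\end{align*}
\end{enumerate}
\end{thm}

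In particular, if $1/N_0=\log n-\frac12\log\log n+x$ for a fixed $x$, the success probability converges to
\begin{align*}
\exp\!\Big(-\frac{2(1-1/M)}{\sqrt\pi}\,e^{-x}\Big).
\end{align*}
At $N_0=1.01/\log n$ the ML success probability tends to zero, and it cannot increase with $N_0$. The theorem thus covers every noise level at which exact recovery is possible. Within the sharp class, mismatch affects $\bmax$ and the additive constant in (i), but not the limiting success probability.

\section{Can a Detector Use Fewer Iterations?}

We now compare M-LAMA with arbitrary detectors that are built from matrix--vector products.

\subsection{A Matching Converse}
\begin{defi}
Let $q,R\ge1$. A \emph{$(q,R)$-detector} is given $\vy$ and the system parameters, and may use unlimited computation and randomness. It accesses $\bH$ only through a total of at most $q$ adaptively chosen products, arranged in $R$ rounds. A round consists of any number of products $\bH\vv$ followed by any number of products $\bH^\Herm\vu$.
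\end{defi}

M-LAMA with $t$ iterations is a $(2t-1,t)$-detector. The following result is proved in Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
Let Assumption~\ref{asm:model} hold, and let $\bmax$ and $T_\star$ be those of the exact posterior mean. Suppose that $\beta<\bmax$, $0<N_0\le1.01/\log n$, and
\begin{align*}
q\log(n/N_0)\le n/\log^{11}n.
\end{align*}
Then every $(q,R)$-detector with $R<T_\star$ makes at least $n/\log^5n$ symbol errors w.h.p.
\end{thm}

Under these hypotheses, a non-vanishing probability of exact recovery requires at least $T_\star$ rounds, while LAMA with \eqref{eq:floor} matches ML after $T_\star+2$. Every sharp mismatched detector that operates below its own threshold is optimal to within a constant number of iterations.

Neither the limit on $q$ nor the condition $N_0>0$ can be removed. With $n$ products, a detector learns $\bH$ in one round. If $N_0=0$, a single product yields the equation $\vu^\Herm\vy=(\bH^\Herm\vu)^\Herm\vs_0$, which almost surely has only one solution in $\setO^n$.

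\subsection{Real-Valued Systems}\label{sec:real}
The results also hold for symbols from $\setO^{\mathrm R}$, channel entries $\mathcal N(0,1/m)$, and noise entries $\mathcal N(0,N_0/2)$. In this case, take $\sF=f$, $\sF'=f'$, $\tilde\sigma_t^2=2\|\vr^t\|^2/m$, $\vn^t\sim\mathcal N(\mathbf 0,\bI/2)$, and $p(\sigma^2)=2(1-1/M)Q(\sqrt2/\sigma)$. The sequences $\sigma_t^2$ and $\bar b_t$ are those of the complex system, so $\bmax$ and $T_\star$ are unchanged. In the proofs, one uses real Gaussians and rescales the variances accordingly. The Gamma variable in Appendix~\ref{app:logstar} then has half the shape parameter. In Appendix~\ref{app:converse}, the Gaussian relative entropies are halved and the martingale variances are doubled. None of this affects the estimates. The setting of~\cite{Pap} is $M=2$ and $\beta=1<\bmax$, with SNR $2/N_0$.

\section{Conclusions}
We have shown that mismatched SE predicts individual symbol errors on i.i.d.\ Gaussian channels, for regular denoisers with non-degenerate mean slope. In the regime of exact recovery, clipping needs on the order of $\log\log n$ iterations, whereas sharp denoisers need $\log^*n+O(1)$. The latter count is optimal for the matrix--vector detectors of Theorem~\ref{thm:converse}.

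Several questions remain open. Our constants are not explicit, so the results do not prescribe an iteration count for a given system size. We have not closed the gap of two iterations between Theorems~\ref{thm:logstar} and~\ref{thm:converse}, or determined whether the floor in \eqref{eq:floor} is needed. Non-Gaussian and correlated channels would require a different proof.

\appendices

\section{Proof of Theorem~\ref{thm:SE}}\label{app:SE}
Put $K=(\log n)^{T^2}$. We write $X\preceq Y$ if $|X|\le K^CY$, where $C$ depends only on $\beta$, $M$, and $A$. Note that $L,T,N_0\preceq1$ and $K^{CT}=n^{o(1)}$. Here and in Appendix~\ref{app:converse}, we use the Gaussian conditioning principle~\cite{Bol,BM}: if each linear observation of a Gaussian vector is chosen as a function of the earlier ones, the conditional law is the same as if the observations had been fixed in advance.

\subsection{A Gaussian Decomposition}
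Let $\ve^t=\vs_0-\vs^t$, $b_0=0$, and $\vr^0=\mathbf 0$. The algorithm reads
\begin{align}\label{eq:err}
\vr^t=\vw+\bH\ve^t+b_{t-1}\vr^{t-1},\qquad \vz^t-\vs_0=\bH^\Herm\vr^t-\ve^t.
\end{align}
Apply Gram--Schmidt to $\ve^1,\ldots,\ve^{T+1}$ and to $\vr^1,\ldots,\vr^{T+1}$. This gives matrices $\bV$ and $\bU$ with orthonormal columns $\vv_k$ and $\vu_j$. If a vector lies in the span of the earlier columns, the next column is chosen by a fixed rule. Let $\setV_k$ and $\setU_k$ be the spans of the first $k$ columns, and write
\begin{align*}
\ve^t=\sqrt m\,\bV\vc_t,\qquad \vr^t=\sqrt m\,\bU\va_t.
\end{align*}
The vectors $\vc_t$ and $\va_t$ are supported on their first $t$ entries, their $t$th entries are nonnegative, and $\|\va_t\|=\tilde\sigma_t$.

Let $\bm\Theta$ be an independent $(T+1)\times(T+1)$ matrix with i.i.d.\ $\CN(0,1)$ entries. As in~\cite{LW,Ree}, we complete the new part of each product to a full Gaussian vector:
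\begin{align*}
\tilde\vg_k=\sqrt m\,\bP^\perp_{\setU_{k-1}}\bH\vv_k+\sum_{j<k}\Theta_{jk}\vu_j,\qquad
\vg_j=\sqrt m\,\bP^\perp_{\setV_j}\bH^\Herm\vu_j+\sum_{k\le j}\Theta_{jk}^*\vv_k.
\end{align*}
Reveal $(\vs_0,\vw)$ and then $\bH\vv_1,\bH^\Herm\vu_1,\bH\vv_2,\ldots$ in this order. Each vector to be multiplied is determined by what has been revealed, and each entry of $\bm\Theta$ is used once. By conditioning, each of $\tilde\vg_1,\vg_1,\tilde\vg_2,\ldots$ is standard Gaussian given the past. Thus, the matrices $\tilde\bG$ and $\bG$ with these columns have i.i.d.\ $\CN(0,1)$ entries and are independent of $(\vs_0,\vw)$. Checking the cases $j<k$ and $j\ge k$ gives
\begin{align}\label{eq:UHV}
\sqrt m\,\bU^\Herm\bH\bV=\bU^\Herm\tilde\bG+\bG^\Herm\bV-\bm\Theta.
\end{align}
Define the remainders $\bm\zeta^t$ and $\bm\xi^t$ by
\begin{align}\label{eq:decomp}
\vr^t=\vw+\tilde\bG\vc_t+\bm\zeta^t,\qquad \vz^t=\vs_0+\bG\va_t+\bm\xi^t.
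\end{align}
By \eqref{eq:err}, we have $\bm\zeta^t\in\setU_{t-1}$ and $\bm\xi^t\in\setV_t$. With \eqref{eq:UHV}, their coordinates are
\begin{align}
\bU^\Herm\bm\zeta^t/\sqrt m&=\bG^\Herm\ve^t/m+b_{t-1}\va_{t-1}-\bm\Theta\vc_t/\sqrt m,\label{eq:zeta}\\
\bV^\Herm\bm\xi^t/\sqrt m&=\tilde\bG^\Herm\vr^t/m-\vc_t-\bm\Theta^\Herm\va_t/\sqrt m.\label{eq:xi}
\end{align}

\subsection{The Scalar Model Is Non-Degenerate}
Let $\vg=(g_1,\ldots,g_{T+1})$ be a row vector of i.i.d.\ $\CN(0,1)$ variables, independent of $S$. For $t\le T$, define recursively
\begin{align}\label{eq:scalar}
X_1=S,\qquad X_{t+1}=S-\sF(S+\vg\bar\va_t,\sigma_t^2),\qquad
\bar\va_j^\Herm\bar\va_t=N_0+\beta\,\Ex[X_j^*X_t]\quad(j\le t).
\end{align}
Here, $\bar\va_t$ is the deterministic vector obtained by Cholesky factorization. It is supported on its first $t$ entries, its $t$th entry $\bar\alpha_{tt}$ is nonnegative, and $\|\bar\va_t\|=\sigma_t$. Gaussian integration by parts gives
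\begin{align}\label{eq:stein}
\beta\,\Ex[\vg^\Herm X_{t+1}]=-\bar b_t\bar\va_t.
\end{align}
This also holds for $t=0$ with the right-hand side equal to zero.

Let $d_t$ be the $L^2$-distance of $X_t$ from the span of $X_1,\ldots,X_{t-1}$. By \eqref{eq:scalar}, $\bar\alpha_{tt}\ge\sqrt\beta\,d_t$. Since $g_t$ is orthogonal to $X_1,\ldots,X_t$, we obtain for $t<T$
\begin{align*}
d_{t+1}\ge|\Ex[g_t^*X_{t+1}]|=|\bar b_t|\bar\alpha_{tt}/\beta\ge d_t/(L\sqrt\beta).
\end{align*}
As $d_1=\sqrt{E_s}$, the $T\times T$ Gram matrices $(\Ex[X_j^*X_k])$ and $(\bar\va_j^\Herm\bar\va_k)$ have determinant at least $L^{-CT^2}$. Their traces are at most $CTL$. Hence,
\begin{align}\label{eq:eig}
\text{all eigenvalues of both Gram matrices lie in }[K^{-C},K^C].
\end{align}
The same holds for their leading submatrices, and $1/\sigma_t\preceq1$ for $t\le T$.

\subsection{Induction over the Iterations}
Let $\bar\ve^1=\vs_0$ and $\bar\ve^{t+1}=\vs_0-\sF(\vs_0+\bG\bar\va_t,\sigma_t^2)$. The rows of $[\bG,\bar\ve^1,\ldots,\bar\ve^{T+1}]$ are i.i.d.\ copies of $(\vg,X_1,\ldots,X_{T+1})$, whose entries have sub-Gaussian norms $\preceq1$. By the Bernstein and Dvoretzky--Kiefer--Wolfowitz inequalities, the following hold with probability at least $1-1/n$.
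\begin{enumerate}
\item[(E1)] All entries of $\bG$ and $\bm\Theta$ have modulus at most $\log n$.
\item[(E2)] The inner products of columns of $[\vw,\tilde\bG]/\sqrt m$, and those of columns of $[\bG,\bar\ve^1,\ldots,\bar\ve^{T+1}]/\sqrt n$, differ from their means by $\preceq n^{-1/2}$.
\item[(E3)] For $t\le T$, the empirical distribution functions of the real and of the imaginary parts of $\vs_0+\bG\bar\va_t$ differ from their means by $\preceq n^{-1/2}$, uniformly.
\end{enumerate}
We work on this event. Set $\epsilon_0=n^{-1/2}$ and
\begin{align*}
\epsilon_t=n^{-1/2}+\max_{j\le t}\big(\|\bm\zeta^j\|/\sqrt n+\|\bm\xi^j\|_\infty+\|\va_j-\bar\va_j\|\big).
\end{align*}
Fix $0\le t\le T$ and suppose that $\epsilon_t\le n^{-1/4}$.

\emph{Step 1 (denoiser outputs).} For $j\le t$, \eqref{eq:decomp} and (E1) give
\begin{align}\label{eq:close}
\|\vz^j-\vs_0-\bG\bar\va_j\|_\infty\preceq\epsilon_t,\qquad \tilde\sigma_j^2-\sigma_j^2\preceq\epsilon_t.
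\end{align}
By Assumption~\ref{asm:f}, $\|\ve^j-\bar\ve^j\|_\infty\preceq\epsilon_t$ and $\|\ve^j\|_\infty\preceq1$ for $j\le t+1$. With (E2) and \eqref{eq:stein}, we get for $j,k\le t+1$
\begin{align}\label{eq:gramE}
\vc_j^\Herm\vc_k-\beta\,\Ex[X_j^*X_k]\preceq\epsilon_t,\qquad \|\bG^\Herm\ve^{t+1}/m+\bar b_t\bar\va_t\|\preceq\epsilon_t.
\end{align}

\emph{Step 2 (the coefficient $b_t$, for $t\ge1$).} The density of $\re(S+\sigma_tZ)$ is at most $1/\sigma_t\preceq1$. By \eqref{eq:close} and (E3), the empirical distribution function of $\re\vz^t$ therefore differs uniformly by $\preceq\epsilon_t$ from the distribution function of $\re(S+\sigma_tZ)$. The same holds for the imaginary parts. The integrals of a function under two laws differ by at most its total variation times the uniform distance of their distribution functions. Thus,
\begin{align*}
\sup_{v\ge0}\big|\langle\sF'(\vz^t,v)\rangle-\Ex\,\sF'(S+\sigma_tZ,v)\big|\preceq\epsilon_t.
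\end{align*}
Moreover, $\Ex\,\sF'(S+\sigma_tZ,v)=\Ex[Z^*\sF(S+\sigma_tZ,v)]/\sigma_t$ is Lipschitz in $v$ with constant $\preceq1$. It follows that $b_t-\bar b_t\preceq\epsilon_t$.

\emph{Step 3 ($\ell_2$-bounds).} Inserting Steps 1 and 2 into \eqref{eq:zeta} gives $\|\bm\zeta^{t+1}\|/\sqrt n\preceq\epsilon_t$. Then \eqref{eq:decomp}, (E2), and \eqref{eq:gramE} yield $\|\tilde\bG^\Herm\vr^{t+1}/m-\vc_{t+1}\|\preceq\epsilon_t$ and
\begin{align}\label{eq:gramR}
\va_j^\Herm\va_k-N_0-\beta\,\Ex[X_j^*X_k]\preceq\epsilon_t\qquad(j,k\le t+1).
\end{align}
In particular, $\|\va_{t+1}\|\preceq1$, and \eqref{eq:xi} gives $\|\bm\xi^{t+1}\|/\sqrt n\preceq\epsilon_t$.

\emph{Step 4 (the $\ell_\infty$-bound, for $t<T$).} By \eqref{eq:eig} and \eqref{eq:gramE}, the smallest singular value of $[\ve^1,\ldots,\ve^{t+1}]/\sqrt n$ is at least $K^{-C}$. These vectors therefore span $\setV_{t+1}$, and $\bm\xi^{t+1}=\sum_{j\le t+1}c_j\ve^j$ with $c_j\preceq\epsilon_t$. Since $\|\ve^j\|_\infty\preceq1$, we conclude that $\|\bm\xi^{t+1}\|_\infty\preceq\epsilon_t$.

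It remains to compare $\va_{t+1}$ and $\bar\va_{t+1}$. They are the last columns of the Cholesky factors of two matrices that differ by $\preceq\epsilon_t$, by \eqref{eq:gramR}. On the segment between these matrices, all eigenvalues lie in $[K^{-C},K^C]$. Differentiating $\bm\Sigma=\bR^\Herm\bR$ along the segment gives
\begin{align*}
\bR^{-\Herm}\dot{\bm\Sigma}\bR^{-1}=\dot\bR\bR^{-1}+(\dot\bR\bR^{-1})^\Herm.
\end{align*}
The matrix $\dot\bR\bR^{-1}$ is triangular with real diagonal, so $\|\dot\bR\|_F\le\|\bR\|\|\bR^{-1}\|^2\|\dot{\bm\Sigma}\|_F$. Hence, $\|\va_{t+1}-\bar\va_{t+1}\|\preceq\epsilon_t$.

We have shown that $\epsilon_{t+1}\le K^C\epsilon_t$ for $t<T$. By induction, $\epsilon_t\le K^{Ct}n^{-1/2}\le n^{-1/4}$ for all $t\le T$. The theorem follows from \eqref{eq:close} with $\vn^t=\bG\bar\va_t/\sigma_t$.

Steps 1--3 also apply at $t=T$. For later use, we record what they give on the same event, without any lower bound on $|\bar b_T|$:
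\begin{align}\label{eq:extra}
\|\bm\xi^{T+1}\|\le n^{o(1)},\qquad|\tilde\sigma_{T+1}^2-\sigma_{T+1}^2|\le n^{-1/2+o(1)}.
\end{align}

\section{Proofs of Corollaries~\ref{cor:poisson} and~\ref{cor:box}}\label{app:cors}
We first bound the probability of a near tie. For all $\sigma\ge0$ and $0<\epsilon\le1/\log^2n$,
\begin{align}\label{eq:tie}
\Prob\big(\re(\sigma Z)\text{ or }\im(\sigma Z)\text{ is within }\epsilon\text{ of }\pm1\big)\le C\epsilon\,p(\sigma^2)\log n+n^{-2}.
\end{align}
If $\sigma^2\le1/(3\log n)$, the left-hand side is at most $2n^{-3(1-\epsilon)^2}\le n^{-2}$. Otherwise, $u=\sqrt2/\sigma\le\sqrt{6\log n}$. The bound $|(\log Q)'(x)|\le1+x$ for $x\ge0$ then gives $Q(u-\epsilon u)-Q(u+\epsilon u)\le C\epsilon\,Q(u)\log n$, and $Q(u)\le p(\sigma^2)$.

Whether a symbol is in error depends only on that symbol and on how the real and imaginary parts of its perturbation compare with $\pm1$. By Theorem~\ref{thm:SE}, \eqref{eq:tie}, and a union bound, $\hat\vs^t$ and $\lfloor\vs_0+\sigma_t\vn^t\rceil$ err at the same positions, except with probability at most $(1+\lambda_t)n^{-1/2+o(1)}$. The error count of the second vector is binomial. By Le Cam's inequality, its distance from the Poisson law is at most $\min\{1,\lambda_t^2/n\}\le\lambda_t/\sqrt n$. This proves Corollary~\ref{cor:poisson}.

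For the clipping function, consider a perturbation $x$ of a point of $\setO^{\mathrm R}$. The resulting error is zero if the point is an outer point and $x$ points outward. Otherwise it is at most $|x|$, with equality for $|x|\le2$ and strict inequality for large $|x|$. Therefore,
\begin{align}\label{eq:clip}
(1-1/M)\,\sigma^2(1-C\sigma^2)\le\Psi(\sigma^2)<(1-1/M)\,\sigma^2\qquad(\sigma>0),
\end{align}
and $\Psi$ is positive and nondecreasing. The upper bound gives $\sigma_t^2\le N_0/(1-\kappa)+C\kappa^t$. For $N_0=0$, the lower bound gives $\sigma_{t+1}^2\ge\kappa\sigma_t^2(1-C\kappa^t)$, and hence $\sigma_t^2\ge c\kappa^t$. By monotonicity, the last inequality holds for every $N_0$.

Theorem~\ref{thm:SE} applies because $\sigma_t$ is bounded and $\bar b_t\ge c$. If $t\ge t_n+C$ with $C$ large, then $\sigma_t^2\le(1-\delta/2)/\log n$. Thus $\lambda_t\to0$, and Corollary~\ref{cor:poisson} gives exact recovery. If $t\le t_n-C$, then $\sigma_t^2\ge2/\log n$ and $nQ(1.1\sqrt2/\sigma_t)\to\infty$. W.h.p., the real part of some entry of $\sigma_t\vn^t$ then exceeds $1.1$ in the direction of a neighboring symbol. By Theorem~\ref{thm:SE}, this causes an error, which proves Corollary~\ref{cor:box}.

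\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}
We begin with property (b). Let $|x-a|\le4/5$ with $a\in\setO^{\mathrm R}$. Then $e_{a'}/e_a\le e^{-4/(5\tau)}$ for all $a'\ne a$. The max-log ratios $\Lambda_0$ and $\Lambda_1$ have the signs that correspond to $a$ and modulus at least $4/(5\tau)$. The Gray ratios differ from them by at most $\log2$. All these ratios, and all $\log(e_{a'}/e_a)$, have $x$-derivatives of size at most $C/\tau$. Thus, the left-hand side in (b) is at most $C(1+1/\tau)e^{-4/(5\tau)}$, which suffices.

For (a), the exact posterior mean is odd, and its derivative is $2/\tau$ times the posterior variance. In both approximations, $\Lambda_1$ is odd and increasing, while $\Lambda_0$ is even and decreasing in $|x|$. Hence, these functions are also odd and increasing. All three are bounded by $M-1$. The value $f^\mm(1,\tau)$ is positive, continuous in $\tau$, and tends to one as $\tau\to0$.

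For (c), differentiation gives $|(f^\mm)'|\le C/\tau$ and $|\partial_\tau f^\mm|\le C(1+|x|)/\tau^2$; at a kink we use a one-sided derivative. On each of at most four intervals, $f^\mm$ is a rational function of bounded degree in $e^{2x/\tau}$. Its derivative thus has a bounded number of monotone pieces and total variation at most $C/\tau$. Since $\tau\ge1/\log n$, Assumption~\ref{asm:f} holds with $A=3$.

For any sharp function, properties (a) and (b) and the bound $\Prob(|\re(\sigma Z)|>4/5)\le e^{-0.64/\sigma^2}$ give
\begin{align}\label{eq:psiup}
\Psi^\mm(\sigma^2)\le Ce^{-0.64/\sigma^2},\qquad \Psi(\sigma^2)\le Ce^{-0.64/\max\{\sigma^2,1/\log n\}}.
\end{align}
The first inequality implies $\bmax>0$. For the exact prior, $\Psi^\mm$ is the MMSE, so \eqref{eq:clip} gives $\Psi^\mm(\sigma^2)/\sigma^2<1-1/M$. This ratio is continuous and vanishes as $\sigma\to0$ and as $\sigma\to\infty$. Its supremum is therefore attained and is smaller than $1-1/M$.

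\section{Proof of Theorem~\ref{thm:logstar}}\label{app:logstar}
\subsection{The Index $T_\star$}
For $t+1<T_\star$, the floor is inactive at $\sigma_t^2$ and $N_0=o(\sigma_{t+1}^2)$. By the definition of $\bmax$ and \eqref{eq:psiup},
\begin{align*}
\sigma_{t+1}^2\le(1+o(1))\min\big\{(\beta/\bmax)\sigma_t^2,\;Ce^{-0.64/\sigma_t^2}\big\}.
\end{align*}
The first term brings $\sigma_t^2$ below any given constant in $O(1)$ steps. From then on, the second term shows that $u_t=1/(2\sigma_t^2)$ satisfies $u_{t+1}\ge e^{u_t}$. Hence, $T_\star\le\log^*n+O(1)$.

Conversely, an estimate within distance less than one of $S$ is sliced correctly. Thus, $\Psi(\sigma^2)\ge p(\sigma^2)\ge ce^{-2/\sigma^2}$. For a sufficiently large constant $C$, the sequence $u_t=C+4/\sigma_t^2$ then satisfies $u_{t+1}\le e^{u_t}$. Since $u_1=O(1)$ and $u_{T_\star}\ge\log\log n$, we get $T_\star\ge\log^*n-O(1)$. This proves (i).

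\subsection{Iteration $T_\star+1$}
Write $T=T_\star$. For $t<T$, we have $v_\star<\sigma_t^2\le C$. On $[-1,1]$, the density of $\re(S+\sigma_tZ)$ is at least $ce^{-4/\sigma_t^2}$. Property (a) thus gives $\bar b_t\ge c(\log n)^{-16}$. After increasing $A$, Appendix~\ref{app:SE} applies. By \eqref{eq:psiup}, $\sigma_{T+1}^2\le N_0+C(\log n)^{-2.56}$.

Call iteration $t$ \emph{good} if $\tilde\sigma_t^2\le1.02/\log n$ and at most $n^{0.39}$ entries of $\vz^t-\vs_0$ exceed $4/5$ in modulus. We claim that iteration $T+1$ is good w.h.p. The variance bound follows from \eqref{eq:extra}. If $\bG_i$ is the $i$th row of $\bG$, then \eqref{eq:decomp} gives
\begin{align*}
|z_i^{T+1}-s_{0i}|\le\tilde\sigma_{T+1}\|\bG_i\|+|\xi_i^{T+1}|.
\end{align*}
By \eqref{eq:extra}, only $n^{o(1)}$ entries of $\bm\xi^{T+1}$ exceed $0.01$ in modulus. The variable $\|\bG_i\|^2$ has a Gamma law with shape $T+1$, so $\Prob(\|\bG_i\|^2>u)\le(1+u)^Te^{-u}$. Take $u=(0.79^2/1.02)\log n>0.611\log n$. The expected number of rows with $\|\bG_i\|^2>u$ is at most $n^{0.389+o(1)}$. Markov's inequality proves the claim.

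\subsection{All Later Iterations}
Conditioning on $\vw$ shows that $\bH^\Herm\vw=(\|\vw\|/\sqrt m)\,\vn$, where $\vn\sim\CN(\mathbf 0,\bI)$ is independent of $(\vs_0,\vw)$. The following hold w.h.p.
\begin{enumerate}
\item[(F1)] All entries of $\bH^\Herm\bH-\bI$ have modulus at most $\log n/\sqrt n$.
\item[(F2)] $\|\vw\|^2/m\le1.015/\log n$ and $\|\bH^\Herm\vw-\sqrt{N_0}\,\vn\|_\infty\le n^{-0.4}$.
\item[(F3)] At most $n^{0.39}$ entries of $\bH^\Herm\vw$ exceed $0.79$ in modulus, and none exceeds $2$.
\item[(F4)] No real or imaginary part of an entry of $\sqrt{N_0}\,\vn$ is within $2n^{-0.1}$ of $\pm1$.
\end{enumerate}
The first three follow from Bernstein's inequality, Gaussian tail bounds, and Markov's inequality. The last follows from \eqref{eq:tie}, since $np(N_0)\le2n^{0.01}$.

The rest of the argument is deterministic. Suppose that iteration $t$ is good. Then its variance parameter satisfies $e^{-3/(4\tau)}\le n^{-0.73}$. We apply (b) to the entries with $|z_i^t-s_{0i}|\le4/5$, and the bounds $|f|\le M$ and $|f'|\le L$ to the others. This gives
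\begin{align*}
\|\ve^{t+1}\|_1\le Cn^{0.39},\qquad|b_t|\le n^{-0.61+o(1)},\qquad\|b_t\vr^t\|\le n^{-0.11+o(1)}.
\end{align*}
By (F1), the columns $\vh_i$ of $\bH$ have norm at most two. Hence, \eqref{eq:err} gives $\|\vr^{t+1}-\vw\|\le Cn^{0.39}$ and
\begin{align}\label{eq:lock}
\|\vz^{t+1}-\vs_0-\bH^\Herm\vw\|_\infty
=\|(\bH^\Herm\bH-\bI)\ve^{t+1}+b_t\bH^\Herm\vr^t\|_\infty\le n^{-0.1}.
\end{align}
With (F2) and (F3), iteration $t+1$ is good as well. Thus, \eqref{eq:lock} holds for all $t\ge T+1$. By (F2)--(F4),
\begin{align*}
\hat\vs^t=\lfloor\vs_0+\bH^\Herm\vw\rceil=\lfloor\vs_0+\sqrt{N_0}\,\vn\rceil\qquad\text{for all }t\ge T+2.
\end{align*}
This proves (ii). The error count of the last vector is binomial, so Le Cam's inequality gives the Poisson law.

Finally, suppose that this vector is wrong in position $i$. By (F1), (F2), and (F4), there is $d\in\{\pm1,\pm\mathrm{i}\}$ such that $s_{0i}+2d\in\setO$ and $\re(d^*\vh_i^\Herm\vw)>1+n^{-0.1}>\|\vh_i\|^2$. Then $\|\vw-2d\vh_i\|<\|\vw\|$, so $\hat\vs^{\mathrm{ML}}\ne\vs_0$. Therefore, $\Prob(\hat\vs^{\mathrm{ML}}=\vs_0)\le\Prob(\hat\vs^t=\vs_0)+o(1)$. The reverse inequality follows from the optimality of ML, which proves (iii).

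\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We show that the products can be simulated, at a small cost in relative entropy, from a decoupled Gaussian observation of $\vs_0$. We then bound the SNR of this observation round by round.

Write $\vs=\vs_0$. By conditioning on its private randomness, we may take the detector to be deterministic. Call $\bH\vv$ a right query and $\bH^\Herm\vu$ a left query. Let $\setV$ and $\setU$ be the spans of the right and left queries made so far. By Gram--Schmidt, we may assume that each new query is a unit vector orthogonal to the corresponding span. Only the parts $\bP_\setU^\perp\bH\vv$ and $\bP_\setV^\perp\bH^\Herm\vu$ are new, since the rest follows from earlier products. We call these parts the answers.

\subsection{Conditional Law of the Answers}
For $\vx\in\setO^n$, define the following quantities, which the detector can compute:
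\begin{align*}
D(\vx)=\|\bP_\setV^\perp\vx\|^2+mN_0,\qquad\bm\rho(\vx)=\vy-\bH\bP_\setV\vx.
\end{align*}
An omitted argument means $\vx=\vs$, and we write $\vs_\perp=\bP_\setV^\perp\vs$. Condition on $\vs$, $\vy$, and the past products. As $\vu$ ranges over an orthonormal basis of $\setU^\perp$, the pairs $(\bP_\setV^\perp\bH^\Herm\vu,\vu^\Herm\vw)$ are independent Gaussians. Each is conditioned on the single equation $\vu^\Herm\bH\vs_\perp+\vu^\Herm\vw=\vu^\Herm\bm\rho$, whose left-hand side has prior variance $D/m$. Gaussian regression shows that the next answer has the law
\begin{align}
\bP_\setV^\perp\bH^\Herm\vu&\sim\CN\Big(\theta\vs_\perp,\;\frac1m\Big(\bP_\setV^\perp-\frac{\vs_\perp\vs_\perp^\Herm}{D}\Big)\Big),&&\theta=\frac{\bm\rho^\Herm\vu}{D},\label{eq:left}\\
\bP_\setU^\perp\bH\vv&\sim\CN(\bm\mu,\nu\bP_\setU^\perp),&&\bm\mu=\frac{\vs^\Herm\vv}{D}\bP_\setU^\perp\bm\rho,\quad\nu=\frac1m\Big(1-\frac{|\vv^\Herm\vs|^2}{D}\Big).\label{eq:right}
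\end{align}
We write $\theta(\vx)$, $\bm\mu(\vx)$, and $\nu(\vx)$ for these expressions with $\vx$ in place of $\vs$.

\subsection{A Reference Law}
Let $B=n/N_0\ge n$ and $\eta=B^{-8}$. We add labels to the transcript, which the detector does not see. The first label is the integer $\|\vs\|^2$, and it precedes $\vy$. The answer to each right query $\vv$ is preceded by the label $\vv^\Herm\vs$, with real and imaginary parts rounded to multiples of $\eta$. Each label lies in a fixed alphabet of size at most $B^C$.

At any time, let $\vs'$ be the lexicographically first vector in $\setO^n$ that is consistent with all labels so far, or a fixed vector if there is none. Under the true law $\Prob$, we have $\|\vs'\|=\|\vs\|$ and $|\vv^\Herm(\vs-\vs')|\le2\eta$ for every labeled query. With $J=1+\|\bH\|+\|\vy\|$, this gives
\begin{align*}
|D-D(\vs')|\le Cn\eta,\qquad\|\bm\rho-\bm\rho(\vs')\|\le2J\eta\sqrt n.
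\end{align*}
For all $\vx\in\setO^n$, we also have $mN_0\le D(\vx)\le Cn$, $\|\bm\rho(\vx)\|\le CJ\sqrt n$, and $\nu(\vx)\ge c/B$. Consequently,
\begin{align}\label{eq:plug}
|\theta-\theta(\vs')|+\|\bm\mu-\bm\mu(\vs')\|\le CJB^{-6},\qquad|\nu-\nu(\vs')|\le CB^{-6}.
\end{align}

Define a reference law $\widetilde\Prob$ for $\vs$ and the transcript as follows. The vector $\vs$ is uniform. Each label is uniform on its alphabet, independently of $\vs$ and the past. Given the first label $\ell$, we draw $\vy\sim\CN(\mathbf 0,(\ell/m+N_0)\bI)$. Right answers follow \eqref{eq:right} with $\vs'$ in place of $\vs$. Left answers follow $\CN(\theta(\vs')\vs_\perp,\bP_\setV^\perp/m)$.

We bound $\mathrm{KL}(\Prob\|\widetilde\Prob)$ by the chain rule. Each label contributes at most $C\log B$, and $\vy$ contributes zero. By the formula for Gaussian relative entropy, a left answer contributes at most
\begin{align*}
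m|\theta-\theta(\vs')|^2\|\vs\|^2+\log\frac{D}{mN_0},
\end{align*}
and a right answer contributes at most
\begin{align*}
\frac{\|\bm\mu-\bm\mu(\vs')\|^2}{\nu(\vs')}+m\Big(\frac{\nu}{\nu(\vs')}-1-\log\frac{\nu}{\nu(\vs')}\Big).
\end{align*}
By \eqref{eq:plug} and $\Ex J^2=O(n)$, both have expectation at most $C\log B$. Thus, $\mathrm{KL}(\Prob\|\widetilde\Prob)\le Cq\log B\le Cn/\log^{11}n$.

Put $\epsilon=1/\log^5n$. For every event $\mathcal B$, data processing gives $\Prob(\mathcal B)\log(1/\widetilde\Prob(\mathcal B))\le\mathrm{KL}(\Prob\|\widetilde\Prob)+\log2$. Hence,
\begin{align}\label{eq:transfer}
\widetilde\Prob(\mathcal B)\le e^{-cn\epsilon^2}\quad\Longrightarrow\quad\Prob(\mathcal B)\le C/\log n.
\end{align}

\subsection{Estimation under the Reference Law}
Let $\Gamma$ be the running sum of $m|\theta(\vs')|^2$ over the left queries, and let $\Gamma_t$ be its value after round $t$, with $\Gamma_0=0$. Let $\setV^{t+1}$ be the span of the right queries in rounds $1,\ldots,t+1$.

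Under $\widetilde\Prob$, only the left answers use $\vs$. We generate them from the process $\gamma\mapsto\gamma\vs+\mathbf b(\gamma)$, where $\mathbf b$ is a Brownian motion with $\mathbf b(1)\sim\CN(\mathbf 0,\bI)$. For a left query, advance the time by $\Delta=m|\theta(\vs')|^2$, multiply the increment by $\theta(\vs')/\Delta$, and apply $\bP_\setV^\perp$. If $\theta(\vs')=0$, use independent noise instead. By the strong Markov property, this produces the law $\widetilde\Prob$.

Fix $\omega\in(0,\infty]$. The path up to time $1/\omega$ is determined by its endpoint and an independent Brownian bridge. The rescaled endpoint is $\tilde\vy=\vs+\sqrt\omega\,\vn$ with $\vn\sim\CN(\mathbf 0,\bI)$; for $\omega=\infty$ there is no observation. On the event $\Gamma_t\le1/\omega$, the subspace $\setV^{t+1}$ therefore agrees with a function of $\tilde\vy$ and independent randomness. For $t=R$, the same holds for the output of the detector.

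Let $\mmse(\omega)$ be the MMSE of $S$ given $S+\sqrt\omega Z$, with $\mmse(\infty)=E_s$. We claim that each of the events
\begin{align*}
\mathcal B_t&=\big\{\Gamma_t\le1/\omega,\ \|\bP^\perp_{\setV^{t+1}}\vs\|^2/m<\beta\mmse(\omega)-\epsilon\big\},\qquad0\le t<R,\\
\mathcal B_R&=\big\{\Gamma_R\le1/\omega,\ \text{the output has fewer than }n(p(\omega)-\epsilon)\text{ errors}\big\}
\end{align*}
has $\widetilde\Prob$-probability at most $e^{-cn\epsilon^2}$.

By Hoeffding's inequality, the sum of the posterior variances of the entries of $\vs$ given $\tilde\vy$ is at least $n\mmse(\omega)-m\epsilon/3$, except with probability $e^{-cn\epsilon^2}$. Now condition on $\tilde\vy$ and the independent randomness, so that the entries of $\vs$ are independent. Take a $1$-net of the ball of radius $M\sqrt{2n}$ in $\setV^{t+1}$, with at most $e^{Cq\log n}$ points. For a net point $\vx$, clipping its entries to the convex hull of $\setO$ does not increase $\|\vs-\vx\|^2$. After clipping, this is a sum of bounded independent terms whose mean is at least the sum of the posterior variances. It falls below its mean by $m\epsilon/3$ with probability at most $e^{-cn\epsilon^2}$. Some net point satisfies $\|\vs-\vx\|^2\le\|\bP^\perp_{\setV^{t+1}}\vs\|^2+1$, and $q\log n=o(n\epsilon^2)$. A union bound proves the claim for $t<R$.

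For $\mathcal B_R$, the smallest posterior error probabilities of the $n$ symbols are i.i.d.\ with mean $p(\omega)$. Given $\tilde\vy$ and the independent randomness, the error indicators are independent with at least these means. Two applications of Hoeffding's inequality complete the proof of the claim.

\subsection{Growth of the SNR under the True Law}
Let $a=m/D$, which is nondecreasing along the transcript. We show that, w.h.p.\ under $\Prob$,
\begin{align}\label{eq:budget}
\Gamma\le a+2n^{-1/4}\quad\text{at all times at which }a\le\log n.
\end{align}
Condition on $\vs$. Let $\Gamma^\circ$ be the running sum of $m|\theta|^2$ over the left queries, and define
\begin{align*}
\bm\phi=\sqrt m\,\bm\rho/D,\qquad\Pi=\Gamma^\circ+\|\bP_\setU^\perp\bm\phi\|^2.
\end{align*}
A left query moves the amount $|\bm\phi^\Herm\vu|^2$ from the second term of $\Pi$ to the first, so it leaves $\Pi$ unchanged. A right query replaces $D$ by $D_+=D-|\vv^\Herm\vs|^2$ and $\bm\rho$ by $\bm\rho-(\vv^\Herm\vs)\bH\vv$. By \eqref{eq:right}, it adds to $\bP_\setU^\perp\bm\phi$ a conditionally centered Gaussian vector with covariance
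\begin{align*}
\frac{|\vv^\Herm\vs|^2}{DD_+}\bP_\setU^\perp=\frac{\Delta a}{m}\bP_\setU^\perp.
\end{align*}
Here, the increment $\Delta a$ of $a$ is determined before the answer is drawn. The observation of $\vy$ is a step of the same form, starting from $\bm\phi=\mathbf 0$ and $a=0$. In each such step, the increment of $\Pi$ has conditional mean at most $\Delta a$ and conditional variance at most $(2\Pi\,\Delta a+(\Delta a)^2)/m$.

Stop just before $a$ would exceed $\log n$, or as soon as $\Pi>2\log n$. The martingale part of the stopped process has variance at most $5\log^2n/m$. By Doob's inequality, it stays below $n^{-1/4}$ w.h.p. In that case, $\Pi\le a+n^{-1/4}<2\log n$ up to and including the stopping time, so the second stopping rule is never used. Thus, $\Gamma^\circ\le a+n^{-1/4}$ whenever $a\le\log n$. By \eqref{eq:plug}, $|\sqrt\Gamma-\sqrt{\Gamma^\circ}|\le CJ\sqrt{qm}\,B^{-6}$, and $J\le n$ w.h.p. This proves \eqref{eq:budget}.

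\subsection{Comparison with State Evolution}
Define $\omega_0=\infty$ and $\omega_{t+1}=N_0+\beta\mmse(\omega_t)-2\epsilon$. For $1\le t\le R<T_\star$, we have $v_\star<\sigma_t^2\le C$, so the floor is inactive and $\Psi(\sigma_t^2)=\mmse(\sigma_t^2)$. For a real Gaussian channel, the derivative of the MMSE with respect to the SNR is minus the mean squared posterior variance~\cite{GWSV}, which is bounded here. Hence, $\mmse(\omega)$ is $C(\log\log n)^2$-Lipschitz on $\omega\ge v_\star/2$. Since $R=O(\log^*n)$ by Theorem~\ref{thm:logstar}(i), induction gives
\begin{align*}
|\omega_t-\sigma_t^2|\le\epsilon\,(C\log\log n)^{2t}\le(\log n)^{-5+o(1)}\qquad(1\le t\le R).
\end{align*}
In particular, $(1-o(1))v_\star\le\omega_t\le C$.

Use $\omega=\omega_t$ in the definition of $\mathcal B_t$. By \eqref{eq:transfer} and a union bound, w.h.p.\ none of $\mathcal B_0,\ldots,\mathcal B_R$ occurs and \eqref{eq:budget} holds. On this event, we show by induction that $\Gamma_t\le1/\omega_t$ for $t\le R$. The case $t=0$ is trivial. If the bound holds for some $t<R$, then $D/m\ge\omega_{t+1}+\epsilon$ at the end of round $t+1$, because $\mathcal B_t$ does not occur. In particular, $a\le\log n$ at that time, and \eqref{eq:budget} gives
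\begin{align*}
\Gamma_{t+1}\le\frac{1}{\omega_{t+1}+\epsilon}+2n^{-1/4}\le\frac{1}{\omega_{t+1}}.
\end{align*}
Since $\mathcal B_R$ does not occur, the output has at least $n(p(\omega_R)-\epsilon)$ errors. Finally, $p(\omega_R)\ge Q(\sqrt{2/\omega_R})\ge(\log n)^{-4-o(1)}\ge2\epsilon$, which completes the proof.

\end{document}
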